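# Is a Covering Lemma Needed for the Broadcast Channel with Cognitive Relays?

Claude

*Autonomous unpublished manuscript*

## A Short Proof of Farsani's Achievable Rate Region

*Abstract*—A short, self-contained proof is given of Farsani's inner bound for the finite-alphabet memoryless Broadcast Channel with Cognitive Relays (BCCR) with common message. The original scheme searches three bins jointly. We show that after a transfer of rate, and with one auxiliary variable revealed in two pieces, the codewords can be selected one at a time. Each is selected by a race of exponential clocks, so encoding never fails and the transmitted sequences have exactly the prescribed distribution. One union bound then handles all wrong messages. No covering lemma, packing lemma or Fourier–Motzkin elimination is used. The coding argument is also stated for other finite-alphabet single-hop networks.

## I. INTRODUCTION

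The BCCR contains both the interference channel and the broadcast channel. Farsani [1, Th. 1] gave an inner bound for it which joins the Han–Kobayashi scheme [4] to Marton's scheme [5] and extends the region of Jiang, Maric, Goldsmith and Cui [6]. The code is outlined in [1], and its analysis is referred to [2, Sec. VI] and [3]. The method of [3] combines a multivariate covering lemma with a table of decoding errors. Rini and Goldsmith [7] and Lee and Chung [8] give general theorems for schemes of this kind.

Where does the work lie in such a proof? The encoder must find three compatible codewords in three bins. The trials are dependent, which calls for multivariate covering. Moreover, the search correlates the channel output with codewords that were not sent, so the standard packing lemma does not apply directly; see the discussion in [8].

Several known techniques avoid these lemmas. Yassaee, Aref and Gohari [9] treat Marton's bound with stochastic likelihood coders and Jensen's inequality, keeping the bins and the joint choice of indices. Li and Anantharam [11] use the Poisson functional representation of Li and El Gamal [10]; for Marton's bound they use an intermediate list of codewords and a generalized Poisson matching lemma. The closest work to ours is that of Liu and Li [12], who encode by exponential races in general acyclic networks. Their decoders process the auxiliary variables in a prescribed order, refining a posterior distribution by means of ranks. To our knowledge, none of [9]–[12] derives the region of [1].

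In this paper we prove the whole of [1, Th. 1] from the following observations:

✓ Any excess rate in the common bin can be exchanged for a transfer from the private sub-messages to the public ones. This removes the three bin rates.

✓ The remaining Marton penalty can be divided between the receivers in any proportion, by selecting part of one codeword before the other codeword and the rest after it. Runge and Kramer [13] use this device for the broadcast channel with private messages. It is akin to the input splitting of [14].

✓ The winner of an exponential race has a small clock, and knowing the winner does not make any other clock more likely to be small. A receiver may therefore put a threshold on each clock and decode everything at once. Errors are counted as in Cover's proof of the Slepian–Wolf theorem [15].

The selection rule comes from [10]–[12], and rate transfer is a standard tool. Our contribution is the reduction of Farsani's region to successive selection, together with the threshold decoder, which needs no matching or refinement lemma.

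All alphabets, including the auxiliary ones, are finite, as in the analysis of [3]. Logarithms are to base 2. Achievability refers to deterministic codes with vanishing average error probability. Probabilities of sequences are computed under the i.i.d. extension of the single-letter distribution, and are taken to be zero if the condition has probability zero. The symbol $[j\ge2]$ equals 1 if $j\ge 2$ and 0 otherwise.

## II. MAIN RESULTS

The BCCR is a memoryless channel $\mathbb P(y_1,y_2|x_1,x_B,x_2)$ with independent uniform messages $M_0,M_1,M_2$ of rates $R_0,R_1,R_2$. For $k=1,2$, the relay $X_k$ knows $M_k$, and the receiver $Y_k$ wants $(M_0,M_k)$. The broadcasting node $X_B$ knows all three messages.

Fix a distribution of the form

$$P_Q\,P_{W_1U_1X_1|Q}\,P_{W_2V_2X_2|Q}\,P_{W_BU_BV_B|W_1U_1W_2V_2Q}\,P_{X_B|X_1X_2W_BU_BV_BW_1U_1W_2V_2Q},\tag{1}$$

and put

$$\begin{aligned}
\eta_0&=I(U_1,V_2;W_B|W_1,W_2,Q), & \mu&=I(U_B;V_B|U_1,V_2,W_1,W_2,W_B,Q),\\
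\eta_1&=I(V_2;U_B|U_1,W_1,W_2,W_B,Q), & \theta_1&=I(U_1;W_B|W_1,W_2,Q),\\
\eta_2&=I(U_1;V_B|V_2,W_1,W_2,W_B,Q), & \theta_2&=I(V_2;W_B|W_1,W_2,Q).
\end{aligned}$$

Let $D_1=\{W_1,W_2,U_1,W_B,U_B\}$ and $D_2=\{W_1,W_2,V_2,W_B,V_B\}$. Table I defines sets $E_k^j\subseteq D_k$ and rate sums $r_k^j$. Write $F_k^j=D_k\setminus E_k^j$.

| $j$ | $E_1^j$ | $r_1^j$ | $E_2^j$ | $r_2^j$ |
|---|---|---|---|---|
| 1 | $U_1,U_B$ | $R_{11}$ | $V_2,V_B$ | $R_{22}$ |
| 2 | $W_B,U_B$ | $R_0$ | $W_B,V_B$ | $R_0$ |
| 3 | $W_2,W_B,U_B$ | $R_0+R_{20}$ | $W_1,W_B,V_B$ | $R_0+R_{10}$ |
| 4 | $U_1,W_B,U_B$ | $R_0+R_{11}$ | $V_2,W_B,V_B$ | $R_0+R_{22}$ |
| 5 | $W_2,U_1,W_B,U_B$ | $R_0+R_{20}+R_{11}$ | $W_1,V_2,W_B,V_B$ | $R_0+R_{10}+R_{22}$ |
| 6 | $W_1,U_1,W_B,U_B$ | $R_0+R_{10}+R_{11}$ | $W_2,V_2,W_B,V_B$ | $R_0+R_{20}+R_{22}$ |
| 7 | $D_1$ | $R_0+R_{10}+R_{20}+R_{11}$ | $D_2$ | $R_0+R_{10}+R_{20}+R_{22}$ |

Table I. The decoding constraints. The quantity $I^j_{Y_k}$ of [1] is $I(E_k^j;Y_k|F_k^j,Q)$.

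***Theorem 1)*** (Farsani [1, Th. 1]) *Consider a finite-alphabet memoryless BCCR and a distribution (1). Suppose that the nonnegative numbers $R_0,R_{10},R_{11},R_{20},R_{22},B_0,B_1,B_2$ satisfy*

$$B_0>\eta_0,\qquad B_0+B_k>\eta_0+\eta_k\ \ (k=1,2),\qquad B_0+B_1+B_2>\eta_0+\eta_1+\eta_2+\mu,\tag{2}$$

*and, for $k=1,2$ and $j=1,\dots,7$,*

$$r_k^j+[j\ge2]B_0+B_k<I(E_k^j;Y_k|F_k^j,Q)+\theta_k.\tag{3}$$

*Then $(R_0,\,R_{10}+R_{11},\,R_{20}+R_{22})$ is achievable.*

The union of these triples over (1) is the region $\mathfrak R_i^{F\to BCCR_{cm}}$ of [1]. The proof uses one classical fact about exponential random variables.

***Lemma 1)*** *Let $p$ be a distribution on a finite set. Give its elements independent $\mathrm{Exp}(1)$ clocks $\xi(z)$, and let the winner $Z^*$ minimize $\xi(z)/p(z)$ over the support of $p$. Then:*

*(a) $Z^*\sim p$ and $\xi(Z^*)/p(Z^*)\sim \mathrm{Exp}(1)$.*

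*(b) $\Pr\{\xi(z')\le x\mid Z^*=z\}\le x$ whenever $p(z)>0$, $z'\ne z$ and $x\ge0$.*

*Proof of Lemma 1)* The variable $\xi(z)/p(z)$ is exponential with rate $p(z)$. So $z$ wins with minimum value $s$ with density $p(z)\prod_{z'}e^{-sp(z')}=p(z)e^{-s}$, which gives (a). Given all clocks except $\xi(z')$, the event $\{Z^*=z\}$ is, up to ties, either empty or of the form $\{\xi(z')>c\}$. Since $\Pr\{\xi(z')\le x\mid\xi(z')>c\}\le1-e^{-x}\le x$, (b) follows. ∎

*Proof of Theorem 1)* The first two steps rewrite the constraints. The last two construct and analyze the code.

*Step 1: Removing the bin rates.* Put $t=B_0-\eta_0$ and $a_k=B_0+B_k-\eta_0-\eta_k$. By (2), these numbers are positive and $a_1+a_2>\mu+t$. Hence the weights $\lambda_k=a_k/(a_1+a_2)$ satisfy $\lambda_k(\mu+t)<a_k$, that is,

$$\lambda_kt+\eta_0+\eta_k+\lambda_k\mu<B_0+B_k.\tag{4}$$

Move the rate $\min(R_{11},\lambda_2t)$ from $R_{11}$ to $R_{10}$, and the rate $\min(R_{22},\lambda_1t)$ from $R_{22}$ to $R_{20}$. The total rates do not change. Call $(k,j)$ *active* unless $j=1$ and the new $R_{kk}$ is zero. We claim that the new rates satisfy

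$$r_k^j+[j\ge2]\eta_0+\eta_k+\lambda_k\mu<I(E_k^j;Y_k|F_k^j,Q)+\theta_k\quad\text{for all active }(k,j).\tag{5}$$

By symmetry take $k=1$. For $j\ge2$, the sum $r_1^j$ never contains $R_{10}$ without $R_{11}$, so it has grown by at most $\lambda_1t$. Thus (3) and (4) give (5). If $(1,1)$ is active, then $r_1^1$ has fallen by exactly $\lambda_2t$. Subtracting $B_0=\eta_0+t$ from (4) gives $-\lambda_2t+\eta_1+\lambda_1\mu<B_1$, and (5) again follows from (3). Only the new rates are used from now on.

*Step 2: Ordering the variables.* Let $T\in\{1,2\}$ be independent of everything else, with $\Pr\{T=k\}=\lambda_k$. Replace $Q$ by $(Q,T)$, which preserves (1) and (5). Let $U'=U_B$ if $T=2$, and let $U'$ be a constant if $T=1$. Arrange the eight auxiliary variables as in Table II. Each is called a *satellite* of its cloud centers.

| Order | Variable $Z$ | Own message | Cloud centers |
|---|---|---|---|
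| 1 | $W_1$ | $M_{10}$ | none |
| 2 | $U_1$ | $M_{11}$ | $W_1$ |
| 3 | $W_2$ | $M_{20}$ | none |
| 4 | $V_2$ | $M_{22}$ | $W_2$ |
| 5 | $W_B$ | $M_0$ | $W_1,W_2$ |
| 6 | $U'$ | none | $W_1,W_2,U_1,W_B$ |
| 7 | $V_B$ | none | $W_1,W_2,V_2,W_B$ |
| 8 | $U_B$ | none | $W_1,W_2,U_1,W_B$ |

Table II. The order of selection. Apart from $U'$, the superposition structure is that of [1].

Let $Z_-$ denote all variables preceding $Z$, and define

$$h_Z=H(Z|Z_-,Q),\qquad g_Z=H(Z|\text{cloud centers of }Z,\,Q).$$

By (1), $h_Z=g_Z$ for the first four variables. With $C=(Q,W_1,U_1,W_2,V_2,W_B)$, the others satisfy

$$\begin{aligned}
h_{W_B}&=g_{W_B}-\eta_0,\\
h_{U'}+h_{U_B}&=\lambda_2H(U_B|C)+\lambda_1H(U_B|C,V_B)=g_{U_B}-\eta_1-\lambda_1\mu,\\
h_{V_B}&=\lambda_1H(V_B|C)+\lambda_2H(V_B|C,U_B)=g_{V_B}-\eta_2-\lambda_2\mu.
\end{aligned}\tag{6}$$

The chain rule in the order $W_1,W_2,U_1,W_B,U_B$ gives $H(D_1|Q)=\sum_{Z\in D_1}g_Z-\theta_1$. Each $F_1^j$ contains the cloud centers of its members and never contains both $U_1$ and $W_B$. So the same rule gives $H(F_1^j|Q)=\sum_{Z\in F_1^j}g_Z$. Subtracting, and arguing symmetrically for $k=2$, we get

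$$\sum_{Z\in E_k^j}g_Z=H(E_k^j|F_k^j,Q)+\theta_k.\tag{7}$$

Now adjoin $U'$ to $D_1$ and to every $E_1^j$. As $U'$ is a function of $(U_B,Q)$, the entropies of these sets given $Q$ and any other variables are unchanged. By (6) and (7), condition (5) becomes

$$r_k^j+H(E_k^j|F_k^j,Y_k,Q)<\sum_{Z\in E_k^j}h_Z\quad\text{for all active }(k,j).\tag{8}$$

Fix $\delta>0$ so that each of these inequalities has a gap of at least $14\delta$.

*Step 3: The code.* Split $M_k=(M_{k0},M_{kk})$. Each of the five messages in Table II takes $\lceil2^{nR}\rceil$ values, where $R$ is its rate.

A *label* of $Z$ specifies a length-$n$ sequence and a value of the own message, if there is one, for $Z$ and for each cloud center of $Z$. A label of a satellite thus includes labels of its cloud centers. Draw $Q^n$ i.i.d. For every $Z$ and every label $\ell$ of $Z$, draw an independent $\mathrm{Exp}(1)$ clock $\xi_Z(\ell)$. All nodes know these draws.

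*Encoding.* Given the messages, select the eight sequences in the order of Table II. When $Z$ is reached, every part of its label except its own sequence $z^n$ has been determined. Among the labels that agree with these parts, take the winner of the race in Lemma 1 with

$$p(z^n)=P(z^n|Z_-^n,Q^n).$$

By (1), relay $k$ can run its two races knowing only $M_k$. The broadcasting node can run all eight.

The inputs are generated letter by letter from $P_{X_1|W_1U_1Q}$, $P_{X_2|W_2V_2Q}$ and the last factor of (1). The independent randomness used for this is also part of the code, so the broadcasting node knows $X_1^n$ and $X_2^n$. Different races use independent clocks. Hence, by Lemma 1(a), for every message tuple the selected sequences, $Q^n$, the inputs and the outputs are exactly i.i.d. with the prescribed joint distribution.

*Decoding.* A *candidate* at receiver $k$ assigns a sequence and a value of the own message, if any, to each $Z\in D_k$. It determines a label $\ell_Z$ for each such $Z$. The candidate is accepted if

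$$\xi_Z(\ell_Z)\le2^{-n(h_Z-2\delta)}\quad\text{for all }Z\in D_k,\tag{9}$$

$$P(e_j^n|f_j^n,Y_k^n,Q^n)\ge2^{-n(H(E_k^j|F_k^j,Y_k,Q)+\delta)}\quad\text{for }j=1,\dots,7,\tag{10}$$

where $e_j^n$ and $f_j^n$ are its sequences on $E_k^j$ and $F_k^j$. The receiver outputs the values of $(M_0,M_k)$ in the first accepted candidate, in some fixed order. It declares an error if there is none.

*Step 4: Error probability.* Fix the transmitted messages. By the law of large numbers, with probability tending to one the true candidate satisfies (10), and $P(Z^n|Z_-^n,Q^n)\le2^{-n(h_Z-\delta)}$ for all $Z$. By Lemma 1(a), the winning clock of $Z$ exceeds $2^{n\delta}P(Z^n|Z_-^n,Q^n)$ with probability $\exp(-2^{n\delta})$. So the true candidate is accepted with probability tending to one.

Call a candidate *wrong* if its value of $(M_0,M_k)$ is wrong. Its *pattern* is the set of $Z\in D_k$ whose labels differ from the selected ones. A pattern contains all satellites in $D_k$ of its members.

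For $k=1$, the pattern of a wrong candidate contains $U_1$ or $W_B$, and therefore $U'$ and $U_B$. If it omits $W_B$, it is $E_1^1$. In that case $M_{11}$ is wrong, so $R_{11}>0$. If it contains $W_B$, it meets $\{W_1,U_1\}$ in $\emptyset$, $\{U_1\}$ or $\{W_1,U_1\}$, and may or may not contain $W_2$. These are the six sets $E_1^2,\dots,E_1^7$. The same reasoning applies to $k=2$. Thus every wrong candidate has pattern $E_k^j$ for an active $(k,j)$.

Condition on $Q^n$, the eight selected sequences and the outputs. Given $Q^n$, prescribing the eight sequences is an intersection of eight events, one for each family $\xi_Z$. Given these sequences as well, the outputs are independent of the clocks. So the families remain independent, each conditioned only on the winner of its own race. Every unselected label then has $\Pr\{\xi_Z(\ell)\le x\}\le x$: either it lost the race and Lemma 1(b) applies, or it took no part and its clock is still $\mathrm{Exp}(1)$. A candidate with pattern $E_k^j$ therefore satisfies (9) with probability at most

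$$\prod_{Z\in E_k^j}2^{-n(h_Z-2\delta)}.$$

Such a candidate agrees with the true one on $F_k^j$. On $E_k^j$ it has at most four messages, and so at most $16\cdot2^{nr_k^j}$ choices of their values. At most $2^{n(H(E_k^j|F_k^j,Y_k,Q)+\delta)}$ choices of its sequences satisfy (10), since their conditional probabilities sum to at most one. As $|E_k^j|\le6$, the probability that some candidate with this pattern is accepted is at most

$$16\cdot2^{\,n\left(r_k^j+H(E_k^j|F_k^j,Y_k,Q)-\sum_{Z\in E_k^j}h_Z+13\delta\right)}\le16\cdot2^{-n\delta}.$$

There are at most fourteen active pairs. The error probability of the random code therefore tends to zero, uniformly in the messages. Averaging over the messages and fixing a realization that is no worse than the mean gives the required deterministic codes. ∎

What has become of the two difficulties of the original scheme? The covering conditions (2) were used only to obtain the numerical inequality (4). A race always has a winner, so no compatible codeword has to be shown to exist. The correlation between the outputs and the unused part of the code is still present, but by Lemma 1(b) it works in the receiver's favor.

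The proof also gives the region without common message, [1, eq. (4)].

**Corollary:** *If $R_0=0$, Theorem 1 holds without the constraints (3) for $j=2,3$.*

*Proof of Corollary)* Steps 1 and 2 treat each $j$ separately. A candidate with pattern $E_k^2$ or $E_k^3$ has the correct $M_k$, and $M_0$ takes only one value. Such a candidate is not wrong, so Step 4 does not need these patterns. ∎

**Remark:** *Steps 2–4 use only (5). Hence, for any distribution (1) and any $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$, condition (5) is itself sufficient for achievability. It has one free parameter in place of the three bin rates.*

## III. EXTENSION TO OTHER SINGLE-HOP TOPOLOGIES

Steps 3 and 4 use little of the structure of the BCCR. We record what they prove in general. We claim no novelty for the resulting rates; see [7], [8] for general coding theorems.

Consider a finite-alphabet memoryless single-hop network with independent uniform messages. Choose $Q$ and an ordered list of auxiliary variables, and make each message the own message of one variable. Give each variable a set of cloud centers among its predecessors, so that this relation is transitive. Assume the following:

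- Transmitter $i$ has a set $S_i$ of variables that contains the cloud centers of its members, and it knows the own messages of $S_i$. For $Z\in S_i$, the distribution $P_{Z|Z_-Q}$ depends only on $Q$ and on variables in $S_i$. The input $X_i$ is a function of $Q$ and $S_i$.
- Receiver $k$ has a set $D_k$ of variables that contains the cloud centers of its members and the owners of all messages it wants.

For a set $E$ of variables, let $r(E)$ be the total rate of their own messages.

**Proposition:** *Under these assumptions, the rates are achievable if*

$$r(E)+H(E|D_k\setminus E,Y_k,Q)<\sum_{Z\in E}H(Z|Z_-,Q)$$

*for every $k$ and every $E\subseteq D_k$ that contains all satellites in $D_k$ of its members and owns a message of positive rate wanted by receiver $k$.*

*Proof of Proposition)* Use the code of Step 3, with one test (10) for each such $E$. By the first assumption, transmitter $i$ can run the races of $S_i$, and transmitters that share a variable find the same winner. By the second, each candidate determines its labels, and the pattern of a wrong candidate is one of the listed sets. Step 4 then applies for small enough $\delta$. With $K$ messages and $L$ variables, the constants $16$ and $13$ become $2^K$ and $2L+1$. ∎

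## CONCLUSION

We proved Farsani's inner bound for the finite-alphabet BCCR, with and without common message. A rate transfer and a split of one auxiliary variable turn its constraints into the single family (8). This family is achieved by successive exponential races and a threshold decoder, whose analysis needs only Lemma 1, the law of large numbers and the union bound.
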